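# The Dimension Threshold for Anomalies Without a Root Cause

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two mechanisms take turns producing bits, the joint output can be anomalous although each mechanism passes every semicomputable test of its own bits. This is Muchnik's paradox. Barmpalias and Liu asked how low the effective Hausdorff and packing dimensions of such a sequence can be, and placed both answers between $1/2$ and $\log\sqrt3\approx0.792$. We show that both minima are attained and equal the same computable number $d$, the limit of explicit linear programs with error $O(\log k/k)$. Below $d$, one mechanism can always be blamed, with exponentially strong evidence. We also prove $0.6920<d<0.7322$. The main tool is an exact decomposition of an anomaly score that is conditioned on the history of an enumeration. As a by-product, we improve both of Bauwens's bounds on the failure of additivity for online Kolmogorov complexity.

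## 1 Introduction

Root cause analysis rests on the expectation that a system behaves anomalously only if one of its components does. Ebtekar, Wang and Janzing (2025) turn this expectation into a theorem. They score observations by their *randomness deficiency* $\delta$. On a causal network satisfying the algorithmic Markov condition, they prove

$$\delta(x_1,\dots,x_n)=\sum_{j}\delta(x_j\mid \mathrm{pa}_j)+O(1),\tag{1}$$

where $\mathrm{pa}_j$ denotes the values of the parents of node $j$. A strong joint outlier therefore requires a strong outlier at some mechanism.

The number of nodes in (1) is treated as a constant. In a feedback loop, a few mechanisms act arbitrarily often, and the errors can accumulate. We ask how much of the law survives in the simplest loop. Two mechanisms alternately emit bits, and each sees everything emitted so far. Under normal operation, all bits are fair coin tosses.

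### 1.1 Outlier scores for mechanisms in a loop

A *supermartingale* is a function $M:\{0,1\}^*\to[0,\infty)$ with $2M(v)\ge M(v0)+M(v1)$. Write $\mathrm o$ and $\mathrm e$ for odd and even. For $p\in\{\mathrm o,\mathrm e\}$, a *$p$-supermartingale* bets only on positions of parity $p$. That is, $M(v0)=M(v1)=M(v)$ whenever $|v|+1$ has the other parity. It is a valid test of mechanism $p$, whatever the other mechanism does.

Among the lower semicomputable $p$-supermartingales, there is one that dominates all others up to constant factors (Chernov et al., 2008). We fix such an $M_p$ with $M_p(\emptyset)\le1$. With $K$ denoting prefix complexity and logarithms to base 2, the local and joint scores of a string $x$ are

$$\delta_p(x):=\log M_p(x),\qquad \delta(x):=|x|-K(x).$$

We call an infinite sequence $\omega$ *parity-random* if $M_{\mathrm o}$ and $M_{\mathrm e}$ are bounded on its prefixes $\omega_{\le n}$.

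### 1.2 Anomalies without a root cause

Muchnik (2009) constructed a parity-random sequence that is not Martin-Löf random. Its anomaly cannot be attributed to either mechanism. The strength of such an anomaly is measured by the effective Hausdorff and packing dimensions (Mayordomo, 2002; Athreya et al., 2007):

$$\dim\omega=\liminf_n \frac{K(\omega_{\le n})}{n},\qquad \operatorname{Dim}\omega=\limsup_n \frac{K(\omega_{\le n})}{n}.$$

Lower dimension means a stronger joint outlier.

### 1.3 Limitations of known results

**No threshold for attribution.** Barmpalias and Liu (2026) show that parity-random sequences have $\dim\omega\ge1/2$, and construct one with $\operatorname{Dim}\omega\le\log\sqrt3$. In their Section 6, they ask how low each of the two dimensions can be. Their bounds also leave open whether the two infima agree, and whether they are attained.

**Loose bounds on additivity.** Bauwens (2014) studies the largest rate at which (1) can fail in the loop. In our notation, this is

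$$\beta:=\limsup_{|x|\to\infty}\frac{\delta(x)-\delta_{\mathrm o}(x)-\delta_{\mathrm e}(x)}{|x|}.$$

He proves $\frac12\log\frac32\le\beta<\frac12$, where the lower bound is about $0.292$. His upper bound implies that the dimensions above exceed $1/2$ by an unspecified margin. For space-bounded complexity, in contrast, additivity holds (Bauwens and Marchenko, 2025).

### 1.4 Our contributions

We answer the question of Barmpalias and Liu by identifying one computable constant $d$ as the minimum of both dimensions. Our formula for $d$ is a limit with an explicit error bound. We do not obtain a closed form, but we prove $0.6920<d<0.7322$. We also prove $0.3057<\beta<0.4671$, without determining $\beta$.

The guiding idea comes from (1): split a joint score into conditional scores, and locate the anomaly in one of the pieces. Applied to Kolmogorov complexity, every split incurs an error. We cannot afford these errors, since the local scores must stay bounded over infinitely many blocks. We therefore pass, by minimax duality, to probabilistic objects that we call *forks*, for which the decomposition is exact.

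Section 2 introduces forks. Section 3 proves the decomposition and derives the threshold. Section 4 gives numerical bounds on $d$, and Section 5 treats $\beta$. The longer proofs are in the supplementary material.

## 2 Key ingredients

We write $x\sqsupseteq v$ if the string $x$ extends $v$. For nodes of a rooted tree, $f\succeq h$ means that $f$ equals or descends from $h$. Shannon entropy in bits is denoted by $\operatorname{Ent}$.

We use the coding theorem in the following form (Li and Vitányi, 2019). If $\mu_2,\mu_3,\dots$ are uniformly lower semicomputable nonnegative functions on strings, each of total mass at most 1, then

$$K(x)\le-\log\mu_m(x)+O(\log m).\tag{2}$$

### 2.1 The price of a local test

Let $f:\{0,1\}^n\to[0,\infty)$ and fix a parity $p$. Extend $f$ backwards to shorter strings: $f(v)$ is the average of $f(v0)$ and $f(v1)$ if $|v|+1$ has parity $p$, and their maximum otherwise. Define $\|f\|_p:=f(\emptyset)$.

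**Lemma 2.1 (Prices and tests).**

1. $\|f\|_p$ is the maximum of $\mathbf E f(X)$ over all laws under which each bit of parity $p$ is fair given the preceding bits. It is attained by a law under which every other bit is a function of the preceding bits.
2. If $|\sigma|$ is even and $f(y)\le M_p(\sigma y)$ for all $y$, then $\|f\|_p\le M_p(\sigma)$.
3. From a lower semicomputable $f$, one uniformly obtains a lower semicomputable $p$-supermartingale that starts at $\|f\|_p$ and is at least $f$ on $\{0,1\}^n$.

*Proof.* The first two claims follow by backward induction. For the third, take the extension of $f$. Give each nonempty string whose length does not have parity $p$ the value of its parent, and stop betting after position $n$. ∎

### 2.2 One past and two futures

A semicomputable test learns of suspicious strings one at a time. It must divide the blame for each string before it knows how the enumeration will continue. The difficult case is a past with two continuations, in each of which a different mechanism looks innocent.

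**Definition 2.2 (Fork).** A *fork of depth $n$* consists of a finite rooted tree and a random tuple $(X,H,F_{\mathrm o},F_{\mathrm e})$. Here $X\in\{0,1\}^n$, and the other entries are nodes with $F_{\mathrm o},F_{\mathrm e}\succeq H$. For a string $v$ and a node $h$, let

$$z^p_v(h):=\Pr(F_p\succeq h,\ X\sqsupseteq v),\qquad z_v:=z_v^{\mathrm o}+z_v^{\mathrm e}.$$

With $p(i)$ denoting the parity of $i$, the *cost* and the *bias* of the fork are

$$\kappa:=\mathbf E\log\frac{z_\emptyset(H)}{z_X(H)},\qquad D:=\sum_{i=1}^n\Big(1-\operatorname{Ent}(X_i\mid X_{<i},F_{p(i)})\Big).$$

Both are nonnegative. The fork is *fair* if $D=0$.

We think of $H$ as the past and of $F_{\mathrm o},F_{\mathrm e}$ as the two futures. Then $n-\kappa$ plays the role of the joint score $\delta$, and $D$ that of $\delta_{\mathrm o}+\delta_{\mathrm e}$. A related coupling of two processes until they separate underlies the conflict complexity of Gavinsky et al. (2018).

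### 2.3 A linear program

Let $k\ge2$ be even. A *request* is a pair $(y,j)\in\{0,1\}^k\times\{0,\dots,6k\}$, which asks for a codeword of length $j$ for $y$. A list of requests is *admissible* if its weights $2^{-j}$ sum to at most 1. Ordered by extension, the admissible lists form a finite tree.

**Definition 2.3 (Coded fork).** A fork of depth $k$ on this tree is *coded* if the last entry of $H$ has the form $(X,J)$, and $F_{\mathrm o}$ and $F_{\mathrm e}$ have the same law. We set

$$c_k:=\min\{\mathbf EJ:\text{ the fork is coded, fair, and of depth }k\}.$$

Fairness says that

$$\Pr(F_{p(i)}=f,\ X\sqsupseteq v0)=\Pr(F_{p(i)}=f,\ X\sqsupseteq v1)$$

for all $i$, all $f$, and all $v$ of length $i-1$. Thus $c_k$ is the value of a finite rational linear program, whose variables are the joint probabilities of $(H,F_{\mathrm o},F_{\mathrm e})$. The value and a rational optimal fork can be computed from $k$.

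**Example 1 (A single future).** Let both futures be the list of all requests $(y,k)$, and let $X$ be uniform. This is a fair coded fork, so the program is feasible and $c_k\le k$.

**Example 2 (Two futures).** Consider the lists that begin with $(00,2),(10,2)$ and end with either $(01,1)$ or $(11,1)$. Let $H$ be uniform over their four nonempty initial segments. If $X=00$, then $F_{\mathrm o}$ ends with $11$ and $F_{\mathrm e}$ ends with $01$. If $X=10$, the endings are exchanged. Otherwise, both futures equal $H$.

Given $F_{\mathrm o}$, the first bit is fair. Given $F_{\mathrm e}$, the first bit is fixed and the second is fair. Hence $c_2\le3/2$. The three guesses are those of Barmpalias and Liu (2026), here given unequal code lengths.

## 3 Decomposition and the threshold

We start by splitting a fork into two blocks. Let $k\le n$ be even. The *head* of a fork of depth $n$ is obtained by replacing $X$ with $X_{\le k}$. Its *tail at $v$* is obtained by conditioning on $X_{\le k}=v$ and replacing $X$ with $X_{>k}$.

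**Lemma 3.1 (Decomposition of cost and bias).** With expectations over $v=X_{\le k}$,

$$\kappa=\kappa_{\rm head}+\mathbf E\,\kappa_{{\rm tail}(v)},\qquad D=D_{\rm head}+\mathbf E\,D_{{\rm tail}(v)}.$$

*Proof.* Write $z_\emptyset/z_X=(z_\emptyset/z_v)(z_v/z_X)$. Conditioning on $X\sqsupseteq v$ divides every $z_{vy}$ by the same constant, so the second factor gives the cost of the tail. The identity for $D$ follows from the definition of conditional entropy, since a shift by $k$ preserves parity. ∎

This is the counterpart of (1), and it has no error term. For $\lambda\ge1$, let $\Gamma_n(\lambda)$ be the infimum of $\kappa+\lambda D$ over all forks of depth $n$. A one-node tree with uniform $X$ shows that $0\le\Gamma_n(\lambda)\le n$. Iterating Lemma 3.1 gives

$$\Gamma_n(\lambda)\ge\lfloor n/k\rfloor\,\Gamma_k(\lambda)\qquad(k\text{ even}).\tag{3}$$

Three further results connect forks with individual sequences. They are proved in Appendices A, B and C, respectively.

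**Proposition 3.2 (Fork inequalities are attribution laws).** Fix $\lambda\ge1$. For all even $n$ and all $x\in\{0,1\}^n$,

$$K(x)+\lambda\big(\delta_{\mathrm o}(x)+\delta_{\mathrm e}(x)\big)\ge\Gamma_n(\lambda)-O(\log n).$$

**Lemma 3.3 (Cost is a code length).** Let $k\ge2$ be even, and put $r_k:=2\log(k+2)+5$. If a fork of depth $k$ has cost $\kappa$ and bias $D$, then some coded fork of depth $k$ has bias at most $D$ and $\mathbf EJ\le\kappa+r_k$.

**Proposition 3.4 (Fair forks hide anomalies).** Let either $k_i=k$ for a fixed even $k\ge2$, or $k_i=2i$. There is a parity-random $\omega$ with

$$\operatorname{Dim}\omega\le\limsup_i c_{k_i}/k_i.$$

We can now state the main result.

**Theorem 3.5 (The threshold).** There is a real number $d$ such that, for every even $k\ge2$,

$$d\le\frac{c_k}{k}\le d+\frac{2\log(k+2)+5}{k}.\tag{4}$$

In particular, $d$ is computable. Moreover:

**(a)** If $\dim\omega<d$, then $\limsup_n\frac1n\big(\delta_{\mathrm o}(\omega_{\le n})+\delta_{\mathrm e}(\omega_{\le n})\big)>0$.

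**(b)** Some parity-random $\omega$ has $\dim\omega=\operatorname{Dim}\omega=d$.

*Proof.* Define $d:=\sup_k(c_k-r_k)/k$, over even $k\ge2$. This gives the right inequality in (4).

By Lemma 3.3,

$$\Gamma_k(\lambda)+r_k\ge\min(\mathbf EJ+\lambda D),$$

where the minimum is over coded forks of depth $k$. These form a compact set, on which $\mathbf EJ$ and $D$ are continuous. Hence the minimum tends to $c_k$ as $\lambda\to\infty$.

Suppose $\dim\omega<d$. We can then choose $k$ and $\lambda$ with $\Gamma_k(\lambda)/k>\dim\omega$. Proposition 3.2 and (3) give, for even $n$,

$$\lambda(\delta_{\mathrm o}+\delta_{\mathrm e})(\omega_{\le n})\ge n\,\Gamma_k(\lambda)/k-K(\omega_{\le n})-O(\log n).$$

Restricting to even $n$ does not change the lower limit that defines $\dim\omega$. This proves (a).

In particular, every parity-random sequence has $\dim\omega\ge d$. Proposition 3.4 with $k_i=k$ now gives the left inequality in (4). With $k_i=2i$, it gives (b). ∎

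By Example 2, $d\le3/4$. So the sequence in (b) is not Martin-Löf random, and it exhibits Muchnik's paradox.

**Corollary 3.6 (Answer to the question of Barmpalias and Liu).** Among sequences exhibiting Muchnik's paradox, the least effective Hausdorff dimension and the least effective packing dimension both exist and equal $d$.

## 4 Explicit bounds

The linear programs in (4) have doubly exponential size, so they are of little numerical use. We obtain better information by reasoning about forks directly. Put

$$d_0:=\frac12+\frac1{\sqrt2}\log\frac{1+\sqrt2}{2}=0.6920\ldots$$

**Theorem 4.1 (An inequality for all forks).** Every fork of depth $n$ satisfies

$$\kappa+(2+\sqrt2)D\ge d_0n-\tfrac32.$$

The proof is in Appendix D. Combining it with Proposition 3.2 gives a substitute for (1) that is valid under feedback.

**Corollary 4.2 (Strong joint outliers have a root cause).** For all $x$ of even length $n$,

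$$\delta(x)\le(1-d_0)\,n+(2+\sqrt2)\big(\delta_{\mathrm o}(x)+\delta_{\mathrm e}(x)\big)+O(\log n).$$

Applied to the sequence of Theorem 3.5(b), this shows $d\ge d_0$.

For an upper bound, we need cheap fair forks. The next construction follows the left-to-right evaluation of an AND-OR tree, whose relevance was already observed by Muchnik (2009).

**Example 3 (A recursive fair fork).** We construct fair forks of every depth with three further properties: the futures are leaves with disjoint supports, $H$ is never a leaf, and $H$ determines $X$. At depth 0, take a root $H$ with two leaves $F_{\mathrm o}$ and $F_{\mathrm e}$.

Given such a fork, attach a copy of its tree at every leaf $g$ in the support of $F_{\mathrm e}$. Write $g\cdot h$ for the node $h$ in that copy. Draw two independent samples from the old fork, with superscripts 0 and 1, and an independent fair bit $B$. Define

$$X'=BX^B,\qquad F'_{\mathrm o}=F^0_{\mathrm e}\cdot F^1_{\mathrm e},\qquad (H',F'_{\mathrm e})=\begin{cases}(H^0,\ F^0_{\mathrm o})&B=0,\\ (F^0_{\mathrm e}\cdot H^1,\ F^0_{\mathrm e}\cdot F^1_{\mathrm o})&B=1.\end{cases}$$

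The three properties persist. The bit $B$ is independent of $F'_{\mathrm o}$. Given $B$, the future $F'_{\mathrm o}$ reveals only $F^B_{\mathrm e}$ about sample $B$, and $F'_{\mathrm e}$ reveals only $F^B_{\mathrm o}$. Prepending a bit exchanges the parities, so the new fork is fair.

To bound the cost, put $w(h):=\Pr(H=h)$ and consider the column vector

$$V:=\big(z^{\mathrm o}_\emptyset(H),\ z^{\mathrm e}_\emptyset(H)\big)^{\mathsf T}\big/\,w(H).$$

Since $H$ determines $X$, we have $z_X(H)\ge2w(H)$. Therefore $\kappa\le\mathbf E\log\|V\|_1$.

Suppose $(z^{\mathrm o}_\emptyset,z^{\mathrm e}_\emptyset,w)$ equals $(a,b,w)$ at a non-leaf $h$ of the old tree. In the new fork, this triple equals $(b,\frac{a+b}2,\frac w2)$ at $h$. At $g\cdot h$, it equals $\Pr(F_{\mathrm e}=g)\,(b,\frac a2,\frac w2)$. Hence $V'=A_BV^B$, where

$$A_0=\begin{pmatrix}0&2\\1&1\end{pmatrix},\qquad A_1=\begin{pmatrix}0&2\\1&0\end{pmatrix}.$$

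At depth $n$, the vector $V$ is thus distributed as a product of $n$ independent uniform choices from $\{A_0,A_1\}$, applied to $(1,1)^{\mathsf T}$.

Multiplying $A_0$ by $5/6$ and $A_1$ by $6/5$ leaves $\mathbf E\log\|V\|_1$ unchanged. Jensen's inequality then gives $\kappa\le n\log\mu+O(1)$, where $\mu$ is the largest eigenvalue of the mean matrix:

$$\begin{pmatrix}0&61/30\\61/60&5/12\end{pmatrix},\qquad \mu=\frac{25+\sqrt{30393}}{120}=1.66113\ldots$$

Without the rescaling, one would obtain $(1+\sqrt{33})/4$, the constant of Saks and Wigderson (1986) for AND-OR trees.

Lemma 3.3 now gives $c_k\le k\log\mu+O(\log k)$, and (4) gives $d\le\log\mu$. We have proved the following.

**Corollary 4.3 (Location of the threshold).** $0.6920<d_0\le d\le\log\mu<0.7322$.

## 5 Application to online complexity

Let $C_{\rm odd}(x)$ be the length of a shortest program that computes each odd bit of $x$ from the preceding bits. Define $C_{\rm ev}$ likewise, and let $C$ be plain complexity. For $n=|x|$, the online coding theorem (Chernov et al., 2008; Bauwens, 2014, Theorem 4) gives

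$$C_{\rm odd}(x)=n/2-\delta_{\mathrm o}(x)+O(\log n),\qquad C_{\rm ev}(x)=n/2-\delta_{\mathrm e}(x)+O(\log n).$$

So $\beta=\limsup\,(C_{\rm odd}+C_{\rm ev}-C)(x)/|x|$, which is the form used by Bauwens. Deleting the last bit changes these complexities by $O(\log n)$, so it suffices to consider even $n$.

**Theorem 5.1 (The additivity gap).**

$$0.3057<\log(\sqrt5-1)\le\beta\le\frac{2+\sqrt2-d_0}{3+2\sqrt2}<0.4671.$$

*Proof of the upper bound.* Put $\Delta:=\delta_{\mathrm o}+\delta_{\mathrm e}$, and suppress terms of order $\log n$. Since $C_{\rm odd},C_{\rm ev}\le K$, we have $K\ge(n-\Delta)/2$. Together with Corollary 4.2, this gives

$$\delta-\Delta\le\tfrac12(n-\Delta),\qquad \delta-\Delta\le(1-d_0)n+(1+\sqrt2)\Delta.$$

Multiply the first inequality by $2+2\sqrt2$ and add the second. ∎

The lower bound is proved in Appendix E. Bauwens notes that his value $\frac12\log\frac32$ would be exact if the optimal strategy for factoring semimeasures on two bits could be iterated. Theorem 5.1 shows that it cannot.

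## 6 Conclusions

Under feedback, the law that joint outliers require local outliers holds beyond a sharp threshold. Every sequence of dimension below $d$ incriminates one of the two mechanisms, while some sequence of dimension exactly $d$ incriminates neither. The threshold is computable, and it is the same for Hausdorff and packing dimension. Whether $d$ has a closed form remains open, as does the exact value of $\beta$.

## References

- K. B. Athreya, J. M. Hitchcock, J. H. Lutz and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.* 37:671–705, 2007.
- G. Barmpalias and L. Liu. Irreducibility of enumerable betting strategies. arXiv:2112.14416, 2021.
- G. Barmpalias and L. Liu. Aspects of Muchnik's paradox in restricted betting. arXiv:2201.07007, version of October 2026.
- B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. *STACS*, 125–136, 2014. Full version: arXiv:1307.4007.
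- B. Bauwens and M. Marchenko. Space-bounded online Kolmogorov complexity is additive. arXiv:2502.02777, 2025.
- A. Chernov, A. Shen, N. Vereshchagin and V. Vovk. On-line probability, complexity and randomness. *ALT*, 138–153, 2008.
- A. Ebtekar, Y. Wang and D. Janzing. Toward universal laws of outlier propagation. *UAI*, 2025.
- D. Gavinsky, T. Lee, M. Santha and S. Sanyal. A composition theorem for randomized query complexity via max conflict complexity. arXiv:1811.10752, 2018.
- M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 4th edition. Springer, 2019.
- E. Mayordomo. A Kolmogorov complexity characterization of constructive Hausdorff dimension. *Inform. Process. Lett.* 84:1–3, 2002.
- An. A. Muchnik. Algorithmic randomness and splitting of supermartingales. *Probl. Inf. Transm.* 45:54–64, 2009.
- M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 29–38, 1986.
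- M. Sion. On general minimax theorems. *Pacific J. Math.* 8:171–176, 1958.

---

# Supplementary Material

## A From forks to local tests

*Proof of Proposition 3.2.* Let $m:=K(x)=O(n)$. Let $\mathcal T$ be the tree of lists of at most $2^m$ distinct $n$-bit strings.

**Step 1: Forks on $\mathcal T$ are biased.** Consider a fork on $\mathcal T$ in which $X$ is the last entry of $H$. At $H=h$ we have $z_X(h)\ge2\Pr(H=h)$. Each future has at most $2^m$ nonempty initial segments, so

$$\mathbf E\,\frac{z_\emptyset(H)}{z_X(H)}\le\frac12\sum_{h\text{ nonempty}}z_\emptyset(h)\le2^m.$$

By Jensen's inequality, $\kappa\le m$. Hence every such fork satisfies

$$D\ge\frac{\Gamma_n(\lambda)-m}{\lambda}>\Delta:=\Big\lceil\frac{\Gamma_n(\lambda)-m}{\lambda}\Big\rceil-1.$$

Note that $|\Delta|=O(n)$.

**Step 2: A rule for dividing the blame.** Let $\theta$ be a real function on nonempty lists. For a list $F$ and an entry $y$ of $F$, let $h$ be the initial segment of $F$ that ends with $y$. Put

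$$f^F(y):=2^{\theta(h)},\qquad g^F(y):=2^{-\theta(h)}.$$

Both functions vanish on strings outside $F$. We claim that some rational-valued $\theta$ satisfies

$$\|f^F\|_{\mathrm o}<1\quad\text{and}\quad\|g^F\|_{\mathrm e}<2^{-\Delta}\qquad\text{for all }F\in\mathcal T.\tag{5}$$

Let $\mathcal P$ be the simplex of laws of pairs $(H,F)$ with $H$ nonempty and $F\succeq H$. Again let $X$ be the last entry of $H$. For $P\in\mathcal P$, put

$$D_p(P):=\sum_{i:\,p(i)=p}\big(1-\operatorname{Ent}(X_i\mid X_{<i},F)\big).$$

Conditional entropy is continuous and concave in the joint law, so $D_p$ is continuous and convex.

Fix a nonempty $F$. Let $\nu$ be a law attaining $\|f^F\|_{\mathrm o}$ under which each even bit is a function of the preceding bits, as in Lemma 2.1. It is uniform on $2^{n/2}$ strings. Let $P\in\mathcal P$ have this fixed $F$, with $X$ drawn from $f^F\nu/\|f^F\|_{\mathrm o}$. The even bits are still functions of the preceding bits, so

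$$D_{\mathrm o}(P)=n/2-\operatorname{Ent}(X)=\mathbf E_P\,\theta(H)-\log\|f^F\|_{\mathrm o}.$$

The same argument applies to $g^F$. Thus

$$\max_F\log\|f^F\|_{\mathrm o}+\max_F\log\|g^F\|_{\mathrm e}\le\max_{P,P'\in\mathcal P}\Big[\mathbf E_P\theta(H)-\mathbf E_{P'}\theta(H)-D_{\mathrm o}(P)-D_{\mathrm e}(P')\Big].$$

The bracket is affine in $\theta$, and it is continuous and concave on the compact convex set $\mathcal P^2$. By the minimax theorem (Sion, 1958), the infimum over $\theta$ commutes with the maximum.

For fixed $(P,P')$, this infimum is $-\infty$ unless $H$ has the same law under $P$ and $P'$. In that case, draw the two futures independently given $H$. This produces a fork as in Step 1, with bias $D_{\mathrm o}(P)+D_{\mathrm e}(P')$.

So, for some $\theta$, the left side of the last display is less than $-\Delta$. Adding a suitable constant to $\theta$ gives (5). A small perturbation then makes $\theta$ rational.

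**Step 3: The tests.** Given $(n,m,\Delta)$, search for a rational $\theta$ satisfying (5). Then enumerate the $n$-bit strings $y$ with $K(y)\le m$. There are at most $2^m$ of them, so they form a list $F\in\mathcal T$. Appending an entry does not change earlier values, so $f^F$ and $2^\Delta g^F$ are lower semicomputable.

Lemma 2.1 turns these functions into an odd and an even supermartingale. Both start below 1, and their product at $x$ is at least $2^\Delta$.

For each parity, sum over all triples with weights $\big(n(m+1)(|\Delta|+1)\big)^{-2}$. Triples for which the search never ends contribute zero. Since $M_{\mathrm o}$ and $M_{\mathrm e}$ dominate the sums,

$$\delta_{\mathrm o}(x)+\delta_{\mathrm e}(x)\ge\Delta-O(\log n).$$

Substituting the definition of $\Delta$ completes the proof. ∎

## B From cost to code length

*Proof of Lemma 3.3.* We first produce admissible lists, and then equalize the laws of the two futures.

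**Step 1: Recording when a string becomes likely.** Discard the nodes with $z_\emptyset=0$. For $y\in\{0,1\}^k$, put $\pi_y(h):=z_y(h)/z_\emptyset(h)$.

Associate a list $\Lambda(h)$ with each node by walking from the root to $h$. At the root, list all pairs $(y,k)$. At each node visited, including the root, append in a fixed order every pair $(y,i)$ that is not yet listed and satisfies $0\le i<k$ and $\pi_y\ge2^{-i}$. Let $Q(h)$ be the sum of $2^{-i}$ over $\Lambda(h)$. Then $Q(h)<2^{k+1}$.

Fix $(y,i)$ with $i<k$. The minimal nodes with $\pi_y\ge2^{-i}$ form an antichain $\mathcal S$. Therefore

$$\Pr\big((y,i)\in\Lambda(H)\big)\le\frac12\sum_{h\in\mathcal S}z_\emptyset(h)\le\frac{2^i}2\sum_{h\in\mathcal S}z_y(h)\le2^i\Pr(X=y).$$

Summing with weights $2^{-i}$, and including the pairs $(y,k)$, gives $\mathbf EQ(H)\le k+1$.

The list $\Lambda(H)$ contains $(X,I)$, where $I:=\min\{k,\lceil-\log\pi_X(H)\rceil\}$. By the definition of cost, $\mathbf EI\le\kappa+1$.

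Now replace each entry $(y,i)$ by $(y,\,i+\lceil2\log(1+Q)\rceil)$, where $Q$ is the old weight of the list up to and including that entry. The new weight of any list is at most $\int_0^\infty(1+Q)^{-2}\,dQ=1$. All lengths are at most $3k+4$.

Take the modified lists $\Lambda(F_{\mathrm o})$ and $\Lambda(F_{\mathrm e})$ as futures. As the past, take their common initial segment ending with the modified entry $(X,I)$. By Jensen's inequality, the length $J$ of this entry satisfies

$$\mathbf EJ\le\kappa+2+2\log(k+2).$$

The new futures are functions of the old ones, so the bias has not increased.

**Step 2: Equalizing the futures.** From now on, $(X,H,F_{\mathrm o},F_{\mathrm e})$ denotes the fork from Step 1. We concatenate $k+1$ lists, called *runs*:

- Run 0 lists all requests $(y,2k)$.
- For $1\le l\le k$, run $l$ has a *type* $p\in\{\mathrm o,\mathrm e\}$. It is a sample of $F_p$ with all lengths increased by $k-l+1$.

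The total weight is at most 1, and all lengths are at most $4k+4\le6k$. So the concatenation is admissible.

Choose an independent index $L$ with $\Pr(L=0)=2^{-k}$ and $\Pr(L=l)=2^{-(k-l+1)}$ for $1\le l\le k$. Construct the new futures as follows.

- The runs $l$ with $1\le l<L$ have independent uniform types. They are sampled independently and shared by both futures.
- If $L\ge1$, run $L$ is $F_{\mathrm o}$ in the new odd future and $F_{\mathrm e}$ in the new even future. The new past ends at $H$ within this run.
- If $L=0$, the new past ends at a uniformly chosen entry of run 0.
- The runs after $L$ are sampled independently. They have type $\mathrm e$ in the new odd future and type $\mathrm o$ in the new even future.

The new $X$ is the string in the last entry of the new past.

In the new odd future, $L$ is the last run of type $\mathrm o$, or 0 if there is none. Every type sequence therefore has probability $2^{-k}$. Given the types, the runs are independent samples of the corresponding laws. By symmetry, the same description holds for the new even future. So the two futures have the same law, and the new fork is coded.

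Given $L\ge1$, the new future of parity $p$ is a function of $F_p$ and of randomness independent of the old fork. Given $L=0$, the new $X$ is uniform and independent of the futures. Conditioning reduces entropy, so the bias has not increased.

Finally, $\mathbf EJ$ has increased by at most

$$2k\,2^{-k}+\sum_{s\ge1}s2^{-s}\le3.\qquad∎$$

## C From fair forks to parity-random sequences

We nest finite games, as do Muchnik (2009) and Barmpalias and Liu (2021). Following the latter, we control the sum $M:=M_{\mathrm o}+M_{\mathrm e}$.

For each even $k\ge2$, compute a rational optimal fork for $c_k$. Let $J_k$ be its length variable.

**Lemma C.1 (One block).** Suppose we are given an even $k\ge2$, a string $\sigma$ of even length, a rational $\eta>0$, and a function $t:\{0,\dots,6k\}\to\mathbb Q$. Uniformly in these data, one can enumerate an admissible list with the following property. If

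$$M(\sigma)\le\mathbf E\,t(J_k)-\eta,$$

then some listed request $(y,j)$ satisfies $M(\sigma y)\le t(j)$.

*Proof.* Put $T:=\max(0,\max_j t(j))$, and consider the following finite game. Alice extends an admissible list one request at a time, until she chooses to stop. Bob answers each request $(y,j)$ with two multiples $\theta_{\mathrm o},\theta_{\mathrm e}\in[0,T]$ of $\eta/4$ such that

$$\theta_{\mathrm o}+\theta_{\mathrm e}\ge t(j)-\eta/2.$$

Let $f_p(y)$ be the largest answer $\theta_p$ given for $y$, or zero if there is none. Alice wins if

$$\|f_{\mathrm o}\|_{\mathrm o}+\|f_{\mathrm e}\|_{\mathrm e}\ge\mathbf E\,t(J_k)-\eta/2.$$

Fix a strategy for Bob. His answers are functions $\theta_p(h)$ of the current list $h$. Write $f_p^F$ for the functions that result when Alice plays the list $F$. In the optimal fork, fairness and Lemma 2.1 give

$$\mathbf E\,\|f_p^{F_p}\|_p\ge\mathbf E f_p^{F_p}(X)\ge\mathbf E\,\theta_p(H).$$

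Add these inequalities for the two parities. Since $F_{\mathrm o}$ and $F_{\mathrm e}$ have the same law, some single list $F$ wins against this strategy.

Thus Bob has no winning strategy. The game is finite, so Alice has one, and exhaustive search finds it.

Run her strategy. After each request $(y,j)$, wait until nonnegative rational lower approximations of $M_{\mathrm o}(\sigma y)$ and $M_{\mathrm e}(\sigma y)$ have sum greater than $t(j)$. Truncate them at $T$ and round them down to multiples of $\eta/4$. This is a legal answer for Bob.

If every wait ends, Alice wins. Lemma 2.1 then gives $M(\sigma)\ge\mathbf E\,t(J_k)-\eta/2$. Under the hypothesis of the lemma, some wait therefore never ends, and that request has the required property. ∎

*Proof of Proposition 3.4.* We must control the code lengths as well as $M$. To do so, we add the square of their weighted accumulated excess to the capital. Put

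$$w_i:=\lceil i^{3/4}\rceil,\qquad t_m:=2+2\sum_{i\le m}w_i^{-2},\qquad n_m:=\sum_{i\le m}k_i.$$

The numbers $t_m$ are bounded.

A *candidate* of level $m$ is a sequence of requests $(y_1,j_1),\dots,(y_m,j_m)$ with $|y_i|=k_i$. Associate with it

$$\sigma_m:=y_1\cdots y_m,\qquad s_m:=\sum_{i\le m}\frac{j_i-c_{k_i}}{6k_iw_i}.$$

Call the candidate *alive* if $M(\sigma_m)+s_m^2\le t_m$. The empty candidate is alive.

Starting from the empty candidate, we enumerate a tree. The children of each enumerated candidate of level $m-1$ are supplied by Lemma C.1, with

$$k=k_m,\qquad\sigma=\sigma_{m-1},\qquad\eta=w_m^{-2},\qquad t(j)=t_m-\Big(s_{m-1}+\frac{j-c_{k_m}}{6k_mw_m}\Big)^2.$$

The variable $J_k-c_k$ has mean zero and absolute value at most $6k$. Hence

$$\mathbf E\,t(J_k)-\eta\ge t_m-s_{m-1}^2-2w_m^{-2}=t_{m-1}-s_{m-1}^2.$$

So every enumerated candidate that is alive has an enumerated child that is alive. Choose an infinite path of such candidates, and let $\omega:=y_1y_2\cdots$.

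**Complexity.** By admissibility, the weights $2^{-(j_1+\dots+j_m)}$ of the enumerated candidates of level $m$ sum to at most 1. By (2),

$$K(\sigma_m)\le\sum_{i\le m}j_i+O(\log m).$$

Along the chosen path, $s_m$ is bounded. The numbers $k_iw_i$ are nondecreasing, so summation by parts gives

$$\sum_{i\le m}(j_i-c_{k_i})=O(k_mw_m).$$

For both choices of $(k_i)$, this is $o(n_m)$, and $n_m/n_{m-1}\to1$. Moreover, $K(\omega_{\le n})\le K(\sigma_m)+O(\log n)$ for $n\le n_m$. It follows that $\operatorname{Dim}\omega\le\limsup_i c_{k_i}/k_i$.

**Parity-randomness.** Each $M_p$ is bounded on the strings $\sigma_m$. The standard savings argument extends this to all prefixes (compare Barmpalias and Liu, 2026, Lemma 2.1).

For $l\ge1$, put $N_l(v):=2^l$ if $M_p$ exceeds $2^l$ on some prefix of $v$, and $N_l(v):=M_p(v)$ otherwise. These are uniformly lower semicomputable $p$-supermartingales. If $M_p$ were unbounded on $\omega$, then $\sum_l l^{-2}N_l$ would tend to infinity on $\omega$. By domination, so would $M_p$. This contradicts the bound on the strings $\sigma_m$. ∎

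## D The inequality for all forks

*Proof of Theorem 4.1.* Put $\alpha:=1/\sqrt2$ and

$$u_v(h):=\Pr(H\succeq h,\ X\sqsupseteq v).$$

Since both futures descend from $H$, we have $u_v\le\min(z_v^{\mathrm o},z_v^{\mathrm e})$.

Let $p$ be the parity of $|v|+1$, and let $\bar p$ be the other parity. Define

$$L_v:=z_v^{\bar p}-u_v+\alpha z_v^p.$$

Then

$$z_v\ge L_v\ge(z_v^{\bar p}-z_v^p)^++\alpha z^p_v\ge\alpha z_v/2.$$

Since $\log(2/\alpha)=3/2$, telescoping gives

$$\kappa\ge\sum_{i=1}^n\mathbf E\log R_i-\frac32,\qquad R_i:=\frac{L_{X_{<i}}(H)}{L_{X_{\le i}}(H)}.\tag{6}$$

**A tail bound for one position.** Fix $i$ and a string $v$ of length $i-1$ with $\Pr(X\sqsupseteq v)>0$. Condition all probabilities on $X\sqsupseteq v$, which does not change $R_i$. Put $p:=p(i)$, and abbreviate $a:=z^p$ and $b:=z^{\bar p}$. For $c\in\{v0,v1\}$, let $\pi_c:=\Pr(X\sqsupseteq c\mid F_p)$.

The quantity $b-u$ is nonnegative and additive over the two extensions of $v$. Thus

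$$L_v\ge b_c-u_c+\alpha a_v,\qquad L_c=a_c-u_c+\alpha b_c.$$

For $0<t\le2$, let $\mathcal S_c$ be the antichain of minimal nodes at which $L_v\le tL_c$. At these nodes,

$$(t-1)u_c+(1-t\alpha)b_c\le ta_c-\alpha a_v.\tag{7}$$

If $R_i\le t$ and $X\sqsupseteq c$, then $H$ lies at or beyond a node of $\mathcal S_c$. Every path from the root meets an antichain at most once. Hence

$$\Pr(R_i\le t)\le\sum_c\sum_{\mathcal S_c}u_c,\qquad\sum_c\sum_{\mathcal S_c}b_c\le1,\qquad\sum_{\mathcal S_c}(ta_c-\alpha a_v)\le\mathbf E(t\pi_c-\alpha)^+.$$

For the last inequality, note that the sum equals the expectation of $t\pi_c-\alpha$ over the event that $F_p$ lies at or beyond a node of $\mathcal S_c$.

First let $t\le\sqrt2$. Since $b_c\ge u_c$, the left side of (7) is at least $t(1-\alpha)u_c$. Therefore

$$\Pr(R_i\le t)\le\frac1{1-\alpha}\,\mathbf E\sum_c(\pi_c-\alpha/t)^+.\tag{8}$$

Now let $\sqrt2<t\le2$. Summing (7) gives

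$$(t-1)\Pr(R_i\le t)\le t\alpha-1+\mathbf E\sum_c(t\pi_c-\alpha)^+.$$

We have $\sum_c(t\pi_c-\alpha)^+=t-2\alpha+\sum_c(\alpha-t\pi_c)^+$, and $t-1\ge t(1-\alpha)$. Therefore

$$\Pr(R_i\le t)\le\frac{(1+\alpha)t-1-2\alpha}{t-1}+\frac1{1-\alpha}\,\mathbf E\sum_c(\alpha/t-\pi_c)^+.\tag{9}$$

**Integration.** We insert (8) and (9) into

$$\mathbf E\ln R_i\ge\mathbf E\ln\min(R_i,2)=\ln2-\int_0^2\Pr(R_i\le t)\,\frac{dt}t.$$

The terms without $\pi_c$ contribute

$$\ln2-\int_{\sqrt2}^2\Big(\frac{1+2\alpha}t-\frac\alpha{t-1}\Big)dt=\frac{\ln2}2+\alpha\ln\frac{1+\sqrt2}2=d_0\ln2.$$

For the other terms, substitute $s=\alpha/t$. For every $\pi\in[0,1]$,

$$\int_{1/2}^\infty(\pi-s)^+\frac{ds}s+\int_0^{1/2}(s-\pi)^+\frac{ds}s=\pi\ln(2\pi)-\pi+\frac12.$$

Summed over $\pi=\pi_{v0},\pi_{v1}$, the right side equals $\ln2+\sum_c\pi_c\ln\pi_c$.

Average over $v$, divide by $\ln 2$, and use $1/(1-\alpha)=2+\sqrt2$. We obtain

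$$\mathbf E\log R_i\ge d_0-(2+\sqrt2)\big(1-\operatorname{Ent}(X_i\mid X_{<i},F_{p(i)})\big).$$

Substituting into (6) proves the theorem. ∎

## E The lower bound on the additivity gap

Let $\varphi:=(1+\sqrt5)/2$ and $r:=2/\varphi=\sqrt5-1$. We use a version of the game of Bauwens (2014).

Alice names distinct strings $y\in\{0,1\}^n$, each with a weight $q>0$. Bob answers with nonnegative numbers $f_{\mathrm o}(y),f_{\mathrm e}(y)$ whose product is at least $q$. Both functions vanish on unnamed strings. Let $Q$ be the total weight named. Define $S$ and $T$ like $\|f_{\mathrm o}\|_{\mathrm o}$ and $\|f_{\mathrm e}\|_{\mathrm e}$, respectively, but with sums in place of averages.

**Lemma E.1 (Beating two affine budgets).** Let $\sigma,\tau>0$ and $s,t\in\mathbb R$ satisfy

$$\varphi\tau s+\varphi^2\sigma t<r^n.$$

Then Alice can force $S>s+\sigma Q$ or $T>t+\tau Q$. Her weights all have the form $\varphi^{-3-l}/(\sigma\tau)$ with $0\le l\le n$. Her strategy is effective when the parameters and answers are computable reals.

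*Proof.* We use induction on $n$.

**Base case.** Alice names the empty string with $q=\varphi^{-3}/(\sigma\tau)$. By the inequality of arithmetic and geometric means and $\varphi+\varphi^2=\varphi^3$,

$$\varphi\tau(S-\sigma q)+\varphi^2\sigma(T-\tau q)\ge2\sqrt{\varphi^3\sigma\tau q}-\varphi^3\sigma\tau q=1.$$

So one of the two required inequalities holds. Since they are strict, Alice can effectively find one that does.

**Inductive step.** At depth $n+1$, regard the two subtrees as games of depth $n$, with the parities exchanged. Then

$$S=T_0+T_1,\qquad T=\max(S_0,S_1),\qquad Q=Q_0+Q_1.$$

Choose $s_0$ so that the two numbers

$$E_0:=\varphi^2\sigma t+\varphi^2\tau s_0,\qquad E_1:=\varphi\sigma t+\varphi^2\tau(s-s_0)$$

are equal. Their sum is $\varphi(\varphi\tau s+\varphi^2\sigma t)<\varphi r^{n+1}=2r^n$. So both are less than $r^n$.

Since $E_0<r^n$, Alice can force, in subtree 0,

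$$S_0>t+\tau Q_0\quad\text{or}\quad T_0>s_0+\varphi\sigma Q_0.$$

In the first case, she stops and has won. In the second, she puts $s_1:=s-s_0-\sigma Q_0/\varphi$. Then

$$\varphi\sigma(t+\tau Q_0)+\varphi^2\tau s_1=E_1<r^n.$$

So she can force, in subtree 1,

$$S_1>(t+\tau Q_0)+\tau Q_1\quad\text{or}\quad T_1>s_1+\sigma Q_1.$$

The first outcome gives $T>t+\tau Q$. The second gives $S>s+\sigma Q$, because $\varphi-1/\varphi=1$.

Each recursive call multiplies the product of the slopes by $\varphi$ or by 1. This gives the stated form of the weights. ∎

*Proof of the lower bound in Theorem 5.1.* Let $n$ be even. Run Alice's strategy with $\sigma=\varphi^{-2}$, $\tau=\varphi^{-1}$ and $s=t=r^n/3$. If the play finishes, then

$$\max(S,T)>r^n/3+\varphi^{-2}Q\ge\frac2\varphi\sqrt{r^nQ/3}>\sqrt{r^nQ/2}.\tag{10}$$

We play for Bob as follows. Let $(y_l,q_l)$ be the $l$-th move, and let $W_l:=q_1+\dots+q_l$. Wait for nonnegative rational approximations $m_p\le M_p(y_l)$ such that

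$$m_{\mathrm o}m_{\mathrm e}>2^{n+1}r^{-n}q_l/W_l.$$

Then answer with

$$f_p(y_l):=m_p\,2^{-n/2}\sqrt{r^nW_l/2}.$$

These answers are legal. Since $W_l\le Q$, Lemma 2.1 shows that they keep $S,T\le\sqrt{r^nQ/2}$. By (10), the play cannot finish. So some wait never ends, and the corresponding string $y_l$ satisfies

$$\delta_{\mathrm o}(y_l)+\delta_{\mathrm e}(y_l)\le n+1-n\log r-\log(W_l/q_l).$$

There are at most $2^n$ moves, with weights in $[\varphi^{-n},1]$. Hence

$$\sum_l q_l/W_l\le1+\ln(2^n\varphi^n)=O(n).$$

The moves can be enumerated from $n$, so (2) gives $K(y_l)\le\log(W_l/q_l)+O(\log n)$. Combining the two estimates,

$$\delta(y_l)-\delta_{\mathrm o}(y_l)-\delta_{\mathrm e}(y_l)\ge n\log(\sqrt5-1)-O(\log n).\qquad∎$$
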